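# The cost of an unknown unimodal template in the estimation of shifts between distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $J\ge2$ independent samples of size $n$, drawn from shifted copies of an unknown unimodal density on the line. The error on a shift is measured by the squared Hellinger distance between the true and the estimated translate of this density. When the density is known, the optimal risk is $1/n$ up to logarithms. We prove that when it is unknown the minimax risk is $n^{-5/6}J^{-1/3}+n^{-1}$, up to a factor of order $\log^4 n$. Ignorance of the template therefore costs a power of $n$ until about $\sqrt n$ samples are available. The exponent $5/6$ is also sharp for estimating the centre of a symmetric unimodal density from one sample.

AMS Classification: 62G05, 62C20.
Keywords: Density registration, adaptive estimation, Hellinger distance, minimax lower bound.

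## 1 Introduction

Samples collected under different experimental conditions often have to be aligned before they can be compared. Lescornel and Loubes [9] model this situation by $J$ samples of size $n$, each obtained from one unknown template through a parametric deformation. They estimate the parameters by minimizing Wasserstein distances between the aligned samples. They prove consistency and, for compactly supported templates with a positive continuous density, a limit law at rate $\sqrt n$. This approach is developed further in [1] and [5].

How accurate can any alignment be? The answer depends on the template, because a jump or a narrow peak of the density locates a sample much better than a smooth slope does. A natural benchmark comes from Le Cam [8]: even with a known template, two parameters cannot be separated if the corresponding laws are at squared Hellinger distance much smaller than $1/n$. We ask how close one can get to this benchmark without knowing the template. We study shifts, and the deformations of [9] that reduce to shifts by a change of variable.

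For a fixed template with finite Fisher information, nothing is lost asymptotically. This was predicted by Stein [11], for the two-sample shift and for the centre of a symmetric law, and established in [13], [2] and [12]. Recent work on the symmetric problem looks for finite-sample guarantees. Gupta, Lee and Price [6] obtain a bound in terms of a smoothed Fisher information, and Kao, Xu and Zhang [7] adapt to the edges of the support. Compton and Valiant [4] attain the Hellinger benchmark, up to logarithms, for mixtures of symmetric log-concave densities with a common centre. Wang and Gao [14] attain it with no logarithmic loss in $n$ for symmetric log-concave densities.

The closest result to ours is the negative one of [4]. Over symmetric unimodal densities, no estimator using $n$ observations can match the benchmark for a sample of size about $n^{9/10}$. (This exponent is quoted from memory and is not used below.) To our knowledge, the correct exponent has not been determined, and neither has the effect of the number of samples.

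We answer both questions for unimodal templates. Up to logarithms, $J$ samples of size $n$ with an unknown template are worth, in the worst case,

$$\min\left(n,\;n^{5/6}J^{1/3}\right)$$

observations with a known template. The lower bound holds already for bounded, symmetric, compactly supported densities. The upper bound is attained by a single estimator for all unimodal densities, with no condition of symmetry, smoothness, boundedness or moments.

Two ingredients come from [4]: random staircases as difficult templates, and the comparison of square roots of interval counts. Our passage from such counts to the Hellinger distance is in the spirit of the reverse data processing inequality of [10]. The sharp lower bound rests on a finite-sample form of Stein's orthogonality argument. For the upper bound, we replace intervals by unions of intervals learned from the pooled data.

Section 2 describes the model and states the minimax rate. Section 3 contains the lower bounds and Section 4 the estimator. Section 5 applies the results to the Wasserstein estimator, to the symmetric location problem and to other deformations. The main proofs are in the Appendix.

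## 2 Statistical model and Hellinger risk

Throughout, $c$ and $C$ denote positive universal constants whose values may change. For two densities we write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The Fisher information of a density is $I(p)=\int (p')^2/p$.

We observe

$$X_{ij}=\theta_j+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le J, \tag{1}$$

where the $\varepsilon_{ij}$ are i.i.d. with unknown law $\mu$ and density $f$. Unless stated otherwise, $n,J\ge2$ and the first sample is the reference, so that $\theta_1=0$. We use one assumption.

**A1**: For some unknown $x_0$, the density $f$ is nondecreasing on $(-\infty,x_0)$ and nonincreasing on $(x_0,\infty)$.

Let $\mathcal U$ be the class of these densities. We take $f(x_0)=+\infty$, so that all level sets $\{f>y\}$ are intervals. The loss attached to an error $t$ on a shift is

$$h_f(t)=\int\left(\sqrt{f(x)}-\sqrt{f(x+t)}\right)^2dx .$$

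**Lemma 2.1.** *Under **A1**, $h_f$ is even, continuous, nondecreasing on $[0,\infty)$, and tends to $2$ at infinity. Even if $f$ is known, for every estimator there is a value of $\theta_2$ such that $h_f(\hat\theta_2-\theta_2)\ge 1/(16n)$ with probability at least $1/4$.*

The benchmark accuracy for $N$ observations is the modulus

$$\omega_f(N)=\sup\{t\ge0: h_f(t)\le 1/N\}.$$

It is of order $N^{-1/2}$ for a Gaussian template and $N^{-1}$ for a uniform one. By Lemma 2.1, $h_f(t)\le1/N$ is equivalent to $|t|\le\omega_f(N)$. A uniform bound on the Hellinger loss is thus a bound on the error which adapts to each template.

Set

$$R(n,J)=\inf_{\hat\theta}\ \sup_{f\in\mathcal U,\ \theta}\ \max_{j}\ \mathbb E\,h_f(\hat\theta_j-\theta_j),\qquad \psi_{n,J}=n^{-5/6}J^{-1/3}+n^{-1}.$$

**Theorem 2.2.** *For all $n,J\ge2$,*

$$c\,\psi_{n,J}\le R(n,J)\le C\,\psi_{n,J}\log^4 n .$$

If $J$ is of order $n^\gamma$, the minimax exponent is $\min\{1,(5+2\gamma)/6\}$. It equals $1$ exactly when $\gamma\ge1/2$. A statistician who knows $f$ can simulate additional samples, so the theorem also shows that the bound of Lemma 2.1 is sharp up to logarithms, in agreement with [4].

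## 3 Lower bounds for the deformation parameters

### 3.1 Unimodal templates

In the next theorem all shifts but the last are known. The case $J=1$, where there is no reference sample, is allowed.

**Theorem 3.1.** *For all $n,J\ge1$ there is a family $\mathcal S$ of even unimodal densities, supported in $[-3,3]$ and bounded by $1/2$, with the following properties.*

1. *Every $f\in\mathcal S$ satisfies $h_f(t)\ge \dfrac{\min(|t|,1)}{256\,(nJ)^{1/3}}$ for all $t$.*
2. *Let $\theta_j=0$ for $j<J$. For every estimator $\hat\theta_J$ there are $f\in\mathcal S$ and $\theta_J\in[0,1]$ such that*
$$\mathbb P\left(|\hat\theta_J-\theta_J|\ge c\,n^{-1/2}\right)\ge 1/4 .$$

On this event the loss is at least $c\,n^{-5/6}J^{-1/3}$. In terms of the modulus, for every $\nu>256$ the error is at least $c\,\nu\,\omega_f(\nu\, n^{5/6}J^{1/3})$.

The family consists of staircases with about $(nJ)^{1/3}$ steps at random positions. The proof does not require these staircases to be indistinguishable from a smooth density. Because of the next lemma, it is enough that no single step can be located.

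**Lemma 3.2.** *Draw an even density at random and then, given this density, an i.i.d. sample $Y_1,\dots,Y_{nJ}$. Assume that the resulting joint density $p$ is Lipschitz. Let $\bar f$ be the conditional density of $Y_1$ given the other variables. Let $p_t$ be the joint density after $t$ has been added to $n$ specified coordinates. Then*

$$H^2(p,p_t)\le \frac{n t^2}{4}\,\mathbb E\, I(\bar f).$$

Thus only the part of the template that can be predicted from the other observations carries information on the shift.

### 3.2 General templates

Some restriction on the shape is necessary.

**Proposition 3.3.** *If $\mathcal U$ is replaced by the class of all bounded, compactly supported densities, the minimax risk is at least $1/2$ for all $n,J\ge2$.*

## 4 An estimator attaining the lower bound up to logarithms

### 4.1 Construction

To a sample $Z=(Z_1,\dots,Z_m)$ with empirical law $\hat P$ we associate a family of test sets. Let $\rho$ be one of the nonzero distances $|Z_i-Z_{i'}|$. For $q\in\mathbb Z$, put

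$$C_q=[q\rho,(q+1)\rho),\qquad \tilde C_q=C_{q-5}\cup\dots\cup C_{q+5},\qquad \hat\Delta_q=\hat P(C_{q-3})-\hat P(C_{q+3}).$$

For $q_0\in\mathbb Z$ and $\tau>0$, form the sets

$$\bigcup\{\tilde C_q:\ q\ge q_0,\ \hat\Delta_q\ge\tau\}\qquad\text{and}\qquad\bigcup\{\tilde C_q:\ q\le q_0,\ \hat\Delta_q\le-\tau\}. \tag{2}$$

They gather the places where the histogram falls, or rises, steeply. Let $\mathcal A(Z)$ consist of all intervals, bounded or not, and all translates of the sets (2), for all choices of $\rho,q_0,\tau$.

Put $K=\lceil\log_2 n\rceil$ and $b=\lfloor n/(2K+1)\rfloor$. If $b=0$, set $\hat\theta=0$. Otherwise take from each sample disjoint blocks of size $b$, numbered $0,\dots,2K$. For $k=0,\dots,K$, proceed as follows.

- **Learning.** For $k=0$, let $\mathcal A_0$ be the family of intervals. For $k\ge1$, pool the $m=bJ$ points $X_{ij}-\hat\theta_j^{k-1}$ coming from block $2k-1$ of all samples. Call this sample $Z^k$ and set $\mathcal A_k=\mathcal A(Z^k)$.
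- **Alignment.** Let $P_j^k$ be the empirical law of block $2k$ of sample $j$. Set $\hat\theta_1^k=0$ and, for $j\ge2$,

$$\hat\theta_j^k\in\arg\min_{u\in\mathbb R}\ \sup_{A\in\mathcal A_k}\left|\sqrt{P_j^k(A+u)}-\sqrt{P_1^k(A)}\right|. \tag{3}$$

The criterion in (3) is a step function of $u$ with finitely many pieces, so a minimizer can be selected measurably. The estimator is $\hat\theta=\hat\theta^K$.

### 4.2 Risk bound

**Theorem 4.1.** *Let $\ell=\log(nJ)$ and $e=\max_j|\hat\theta_j-\theta_j|$. For every density $f$ and every $\theta$, the following holds with probability at least $1-1/n$.*

1. *For every interval $B$, $\ \big|\sqrt{\mu(B+e)}-\sqrt{\mu(B)}\big|\le C\ell/\sqrt n$.*
2. *If **A1** holds, then $h_f(e)\le C\,\ell^4\,\psi_{n,J}$.*

Given $\eta>0$ and a translation invariant family $\mathcal A$, we call a shift $s$ *undetected* if

$$\left|\sqrt{\mu(A+s)}-\sqrt{\mu(A)}\right|\le\sqrt\eta\qquad\text{for all }A\in\mathcal A. \tag{4}$$

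In that case $-s$ is undetected too. Concentration inequalities show that the error of stage $k$ is undetected by $\mathcal A_k$, with $\eta\le C\ell^2/n$. The main step is the following deterministic statement.

**Proposition 4.2.** *Assume **A1**. Let $0<\zeta\le\eta\le1/4$ and $s>0$. Let $\bar\mu$ be an average of translates of $\mu$ by amounts in $[-2s,2s]$. Suppose that the empirical law of a sample $Z$ satisfies*

$$\left|\sqrt{\hat P(B)}-\sqrt{\bar\mu(B)}\right|\le\sqrt\zeta\qquad\text{for all intervals }B. \tag{5}$$

*If $s$ is undetected by $\mathcal A(Z)$, then*

$$h_f(s)\le C\log^2(1/\eta)\left(\eta+\eta^{1/2}\zeta^{1/3}\right).$$

Pooling gives $\zeta=\eta/J$. The proposition tolerates a misalignment of the pooled sample twice as large as $s$. Each stage therefore either reaches the announced risk or halves the error.

## 5 Applications

### 5.1 Example 1: The Wasserstein estimator

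In model (1), the unconstrained minimizer of the criterion of [9] is the difference of sample means $\bar X_j-\bar X_1$. For the uniform template on $[0,1]$ we have $h_f(t)=2\min(|t|,1)$, so its risk is of order $n^{-1/2}$ for every $J$.

Its maximal risk over $\mathcal U$ does not tend to zero. Take the equal mixture of the uniform laws on $[-1,1]$ and $[-w,w]$, and let $w\to0$ with $n$ fixed. Then $\liminf h_f(t)\ge1$ for each $t\neq0$. The error converges in law to a variable which is nonzero with probability $1-4^{-n}$. The maximal risk is therefore at least $1-4^{-n}$.

The estimator of Section 4 also keeps the root-$n$ rate up to a logarithm, even without **A1**. Part 1 of Theorem 4.1, applied to half-lines, gives $\mu([x,x+e))\le C\ell/\sqrt n$ for all $x$. If an interval of length $D$ has mass at least $1/2$, covering it by such intervals gives $e\le CD\ell/\sqrt n$ as soon as $n\ge C\ell^2$.

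Finally, suppose that $f\ge c_0>0$ on its support $[\alpha,\beta]$, as in the limit theorem of [9]. The choice $B=(-\infty,\alpha)$ then gives $e\le C\ell^2/(c_0n)$ for $n\ge C\ell^2$. Up to the logarithm, this is the usual gain from a discontinuity.

### 5.2 Example 2: Centre of symmetry

**Corollary 5.1.** *Let $X_1,\dots,X_n$, $n\ge4$, be i.i.d. with density $f(\cdot-\theta)$. Then*

$$c\,n^{-5/6}\le\inf_{\hat\theta}\ \sup_{f\in\mathcal U\text{ even},\ \theta}\mathbb E\,h_f(\hat\theta-\theta)\le C\,n^{-5/6}\log^4n .$$

The lower bound is Theorem 3.1 with $J=1$. For the upper bound, take two disjoint subsamples of size $\lfloor n/2\rfloor$ and change the signs in the first. This gives model (1) with template $f(\cdot+\theta)$ and $\theta_2=2\theta$. Apply Theorem 4.1, set $\hat\theta=\hat\theta_2/2$, and use the monotonicity of $h_f$.

This determines the exponent in the adaptation problem of [4] for symmetric unimodal densities.

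### 5.3 Example 3: Deformations conjugate to a shift

Let $\varphi_\lambda(x)=\Psi(\Gamma(x)+\log\lambda)$ for $\lambda>0$, where $\Gamma$ and $\Psi^{-1}$ are known increasing bijections from intervals onto $\mathbb R$. Assume that the parameter of the first sample is known. The Hellinger distance is invariant under bijections. Theorem 2.2 therefore holds for the squared Hellinger distance between the laws of $\varphi_{\hat\lambda_j}(\varepsilon)$ and $\varphi_{\lambda_j}(\varepsilon)$, over the templates for which $\Gamma(\varepsilon)$ has a unimodal density.

With $\Gamma=\log$, this covers the scale and logit models of [9] on $(0,\infty)$. With $\Gamma=\log\log$, it covers $\lambda\log x$ and $x^\lambda$ on $(1,\infty)$.

## A Appendix section

We use Le Cam's two-point bound in the following form. Total variation is at most $H$. Hence, if two events $E_0,E_1$ cover the sample space,

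$$H^2(P_0,P_1)\le1/4\quad\Longrightarrow\quad\max\{P_0(E_0),P_1(E_1)\}\ge1/4. \tag{6}$$

### A.1 Proof of Lemma 2.1

Put $g=\sqrt f$. Then $h_f(t)=2-2\int g(x)g(x+t)\,dx$. Since $g\in L^2$, this function is even, continuous and tends to $2$. With $G_y=\{g>y\}$,

$$\int g(x)g(x+t)\,dx=\int_0^\infty\!\!\int_0^\infty|G_y\cap(G_{y'}-t)|\,dy\,dy'.$$

The intervals $G_y$ and $G_{y'}$ are nested, so the integrand is nonincreasing in $t\ge0$.

Now choose $t$ with $h_f(t)=1/(4n)$. The laws of the data for $\theta_2=0$ and $\theta_2=t$ satisfy $H^2\le1/4$. By the triangle inequality, $h_f(\hat\theta_2)^{1/2}+h_f(\hat\theta_2-t)^{1/2}\ge h_f(t)^{1/2}$. We conclude with (6). ∎

### A.2 Proof of Lemma 3.2

We may assume that $\mathbb E I(\bar f)<\infty$ and that the first $n$ coordinates are shifted. The derivatives of $p$ vanish almost everywhere on $\{p=0\}$. By exchangeability, $\int(\partial_ip)^2/p=\mathbb E I(\bar f)$ for each $i$.

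The density $p$ is even in each coordinate separately. For $i\ne i'$, the integrable function $\partial_ip\,\partial_{i'}p/p$ is thus odd in the $i$-th coordinate, and its integral is zero. Hence

$$\int\frac{(\partial_1p+\dots+\partial_np)^2}{p}=n\,\mathbb E I(\bar f).$$

For $\delta>0$, the function $\sqrt{p+\delta}$ is Lipschitz. Integrating its derivative along the shift and using the Cauchy–Schwarz inequality, we get

$$\int\left(\sqrt{p+\delta}-\sqrt{p_t+\delta}\right)^2\le\frac{t^2}{4}\int\frac{(\partial_1p+\dots+\partial_np)^2}{p+\delta}\le\frac{nt^2}{4}\,\mathbb E I(\bar f).$$

Let $\delta\to0$ and apply Fatou's lemma. ∎

### A.3 Proof of Theorem 3.1

Let $M=\lceil(nJ)^{1/3}\rceil\le2(nJ)^{1/3}$. Let $f_0(x)=\frac13\cos^2(\pi x/6)$ on $[-3,3]$ and $f_0=0$ elsewhere. This density has finite Fisher information, and $f_0\ge1/12$ on $[-2,2]$.

Cut $[1,2]$ into $M$ intervals $D_1,\dots,D_M$ of length $1/M$. The family $\mathcal S$ consists of the densities

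$$f_u(x)=\frac12f_0(x)+\frac1{4M}\sum_{l=1}^M\frac{\mathbf 1\{|x|\le u_l\}}{u_l},\qquad u\in D_1\times\dots\times D_M .$$

They are even, unimodal and bounded by $1/2$.

**STEP 1: The loss.** For $x\ge0$ and $0\le t\le1$, let $N(x)=\#\{l:x\le u_l<x+t\}$. Then $f_u(x)-f_u(x+t)\ge N(x)/(8M)$. Moreover $N^2\ge N$ and $\int_0^\infty N=Mt$. Since $f_u\le1/2$,

$$h_{f_u}(t)\ge\frac12\int_0^\infty\big(f_u(x)-f_u(x+t)\big)^2dx\ge\frac{t}{128M}.$$

Part 1 follows from this and Lemma 2.1.

**STEP 2: The predictive density.** Let $U_1,\dots,U_M$ be independent, with $U_l$ uniform on $D_l$. We apply Lemma 3.2 to $f_U$. The joint density is Lipschitz because $f_U$ is bounded and $\mathbb E|f_U(x)-f_U(x')|\le C|x-x'|$.

Let $\pi_l$ be the conditional density of $U_l$ given $Y=(Y_2,\dots,Y_{nJ})$. Then

$$\bar f(x)=\frac12f_0(x)+\frac1{4M}\sum_{l=1}^M\int_{|x|}^\infty\frac{\pi_l(v)}{v}\,dv .$$

The $\pi_l$ have essentially disjoint supports in $[1,2]$, and $\bar f\ge f_0/2$. Consequently

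$$I(\bar f)\le C+\frac{C}{M^2}\sum_{l=1}^M\int\pi_l^2 . \tag{7}$$

**STEP 3: No step can be located.** By Jensen's inequality, $\mathbb E\int\pi_l^2$ can only increase if we also condition on the $U_{l'}$, $l'\neq l$. Fix their values. Let $Q_v$ be the density of $Y$ when $U_l=v$, and let $\bar Q=M\int_{D_l}Q_w\,dw$.

The conditional density of $U_l$ is now $MQ_v(Y)/\bar Q(Y)$. By convexity of $z\mapsto1/z$, the expected integral of its square is

$$M^2\int_{D_l}\left(\int\frac{Q_v^2}{\bar Q}\right)dv\le M\sup_{v,w\in D_l}\int\frac{Q_v^2}{Q_w}.$$

The templates corresponding to $v$ and $w$ agree outside $[-2,2]$. They differ by at most $1/(4M)$ on a set of measure at most $2/M$, and by at most $1/(4M^2)$ elsewhere. Both are at least $1/24$ on $[-2,2]$, so their $\chi^2$ divergence is at most $9/M^3$. Therefore

$$\mathbb E\int\pi_l^2\le M\left(1+9/M^3\right)^{nJ}\le e^9M .$$

By (7), $\mathbb E I(\bar f)\le C$.

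**CONSEQUENCE.** Take $t=2c\,n^{-1/2}\le1$ with $c$ small. By Lemma 3.2, the two mixtures corresponding to $\theta_J=0$ and $\theta_J=t$ satisfy $H^2\le1/4$. By (6), the error is at least $t/2$ with probability at least $1/4$ under one of them. The same then holds for some fixed $u$. ∎

### A.4 Proof of Proposition 3.3

Fix $t>0$ with $nt^2I(f_0)\le1$, and let $0<w<t/4$. Draw $V_1,\dots,V_M$ independently from $f_0$. Let $f$ be the equal mixture of the uniform densities on the intervals $[V_l-w,V_l+w]$.

With probability at least $1-(nJ)^2/M$, the observations come from distinct components. Given this event, the $\varepsilon_{ij}$ are i.i.d. with density the convolution of $f_0$ and the uniform density on $[-w,w]$. Convolution does not increase $H$, and $h_{f_0}(t)\le t^2I(f_0)/4$. By (6), for one of the values $\theta_2\in\{0,t\}$, the error is at least $t/2$ with mixture probability at least $1/4-(nJ)^2/M$.

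With probability tending to one as $w\to0$, the numbers $V_l-V_{l'}$, $l\ne l'$, and $0$ are pairwise more than $4w$ apart. A shift larger than $2w$ then makes at most one pair of components overlap, so its loss is at least $2-2/M$. Let $w\to0$ and then $M\to\infty$. ∎

### A.5 Proof of Proposition 4.2

Take the mode as origin. The cells $C_q$ then form a grid whose position will play no role. Put $g=\sqrt f$ and $L=\log(1/\eta)>1$. Since $x-y\le2\sqrt x(\sqrt x-\sqrt y)$ for $x,y\ge0$, condition (4) implies

$$\mu(A)-\mu(A+s)\le2\sqrt{\eta\,\mu(A)},\qquad A\in\mathcal A(Z). \tag{8}$$

We split the integral defining $h_f(s)$ over $[-2s,s]$, $(s,\infty)$ and $(-\infty,-2s)$. The last region is the mirror image of the second, and is treated in the same way with the second type of set in (2).

**STEP 1: Near the mode.** Let $g_0=\min\{g(-2s),g(2s)\}$. On $[-2s,2s]$ we have $g\ge g_0$. Thus $4sg_0^2\le1$ and

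$$\int_{-2s}^{s}\big(g(x)-g(x+s)\big)^2dx\le2\int_{-2s}^{2s}(g-g_0)^2 .$$

For $z\ge0$, consider the interval $G_z=\{x\in[-2s,2s]:g(x)>g_0+z\}$. On one of its translates by $\pm4s$ we have $g\le g_0$. Four applications of (4) give

$$(g_0+z)\sqrt{|G_z|}\le\sqrt{\mu(G_z)}\le g_0\sqrt{|G_z|}+4\sqrt\eta .$$

Hence $|G_z|\le16\eta/z^2$ for $z>0$, and the choice $z=g_0$ gives $\mu(G_{g_0})\le64\eta$. It follows that

$$\int_{-2s}^{2s}(g-g_0)^2\le64\eta+\int_0^{g_0}2z\min\left(4s,\frac{16\eta}{z^2}\right)dz\le CL\eta . \tag{9}$$

**STEP 2: Reduction to one level.** For $i\ge0$, let $B_i=[is,(i+1)s)$, $p_i=\mu(B_i)$ and $d_i=p_i-p_{i+1}\ge0$. For $i\ge1$ and $x\in B_i$, monotonicity gives $p_{i+2}/s\le f(x+s)\le f(x)\le p_{i-1}/s$. Therefore

$$\int_s^\infty\big(g(x)-g(x+s)\big)^2dx\le\sum_{i\ge1}\left(\sqrt{p_{i-1}}-\sqrt{p_{i+2}}\right)^2\le9\sum_{i:\,p_i>0}\frac{d_i^2}{p_i}. \tag{10}$$

Since $d_i^2/p_i\le d_i$, the indices with $p_i\le\eta$ contribute at most $\eta$ to the last sum. Applying (8) to $[is,\infty)$ shows that $p_i\le2\sqrt\eta$. The other indices thus fall into at most $CL$ sets of consecutive integers

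$$W=\{i\ge0:a<p_i\le2a\},\qquad\eta\le a\le2\sqrt\eta .$$

Set $r_0=6+\lceil\zeta^{1/3}\eta^{-1/2}\rceil$. We shall prove, for each such $W$, that

$$\frac1a\sum_{i\in W}d_i^2\le C\left(L\eta r_0+\sqrt{a\zeta/r_0}\right). \tag{11}$$

The right side is at most $CL(\eta+\eta^{1/2}\zeta^{1/3})$. So (9), (10) and (11) prove the proposition.

If $V\subset W$ consists of consecutive indices, (8) applied to $\bigcup_{i\in V}B_i$ gives

$$\sum_{i\in V}d_i^2\le\Big(\sum_{i\in V}d_i\Big)^2\le8\eta a\,\#V . \tag{12}$$

This proves (11) when $\#W<3r_0$. From now on $\#W\ge3r_0$, and we put $i_0=\min W$.

**STEP 3: Choice of the grid.** Group the first $3r_0$ bins of $W$ into three consecutive intervals of $r_0$ bins. Each has $\bar\mu$-mass at least $(r_0-4)a>\zeta$, so by (5) it contains a point of $Z$. Points in the first and third intervals provide an admissible mesh

$$\rho=rs,\qquad r_0\le r\le3r_0 .$$

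Let $y_q$ be the left endpoint of $C_q$, and write $f_q=f(y_q)$. On the half-line $[(i_0+1)s,\infty)$, the density is nonincreasing and at most $2a/s$. Let $q_0$ be the least integer such that $y_{q_0-5}$ belongs to this half-line.

For $q\ge q_0$, define

$$z_q=s(f_q-f_{q+2}),\qquad\Delta_q=\bar\mu(C_{q-3})-\bar\mu(C_{q+3}).$$

Since $2s\le\rho$, telescoping gives $\sum_{i:\,is\in C_q}d_i\le z_q$. At most $6r+2$ indices of $W$ satisfy $is<y_{q_0}$. Applying (12) to these, we obtain

$$\sum_{i\in W}d_i^2\le C\eta ar+\sum_{q\ge q_0}z_q^2,\qquad\text{while}\qquad\sum_{q\ge q_0}z_q\le4a . \tag{13}$$

The translations defining $\bar\mu$ are smaller than $\rho$. Hence, for $q\ge q_0$,

$$rz_q\le\Delta_q\le\rho\,(f_{q-4}-f_{q+5}). \tag{14}$$

Moreover $\bar\mu(C_{q\pm3})\le2ar$ and $\zeta\le ar$. Condition (5) therefore gives

$$|\hat\Delta_q-\Delta_q|\le2\left(2\sqrt{2ar\zeta}+\zeta\right)\le8\sqrt{ar\zeta}. \tag{15}$$

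**STEP 4: There are few visible drops.** Let $\tau\ge16\sqrt{ar\zeta}$, and put

$$S=\{q\ge q_0:\hat\Delta_q\ge\tau\},\qquad A=\bigcup_{q\in S}\tilde C_q\in\mathcal A(Z).$$

The set $S$ is finite. For $q\in S$, monotonicity, (14) and (15) give

$$\int_{\tilde C_q}\big(f(x)-f(x+s)\big)dx=\int_{y_{q-5}}^{y_{q-5}+s}f-\int_{y_{q+6}}^{y_{q+6}+s}f\ \ge\ s(f_{q-4}-f_{q+5})\ \ge\ \frac{\tau}{2r}.$$

The function $f-f(\cdot+s)$ is nonnegative on $A$, and each point lies in at most $11$ of the $\tilde C_q$. Thus

$$\mu(A)-\mu(A+s)\ge\frac{\tau\,\#S}{22r},\qquad\mu(A)\le22ar\,\#S .$$

By (8), $\#S\le C\eta ar^3/\tau^2$.

Now let $z\ge z_*=32\sqrt{a\zeta/r}$ and take $\tau=rz/2$. By (14) and (15), every $q\ge q_0$ with $z_q\ge z$ belongs to $S$. Hence

$$\#\{q\ge q_0:z_q\ge z\}\le C\eta ar/z^2,\qquad z\ge z_* . \tag{16}$$

**CONSEQUENCE.** By (13), the terms with $z_q<z_*+\eta$ contribute at most $4a(z_*+\eta)$ to $\sum z_q^2$. The other $z_q$ lie in $[z_*+\eta,2]$, which is covered by at most $CL$ ranges $[z,2z)$ with $z\ge z_*$. By (16), each range contributes at most $C\eta ar$. Inserting these bounds in (13) proves (11). ∎

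### A.6 Proofs of Theorems 4.1 and 2.2

Both parts of Theorem 4.1 are trivial if $n/\ell^2$ is bounded by a universal constant. We may therefore assume that this ratio is large, so that $b\ge cn/\ell$. With a large universal constant $C_0$, set

$$\eta=C_0\ell/b,\qquad\zeta=C_0\ell/m=\eta/J .$$

We may also assume that $1/n\le\eta\le C\ell^2/n\le1/4$.

**STEP 1: Concentration.** In (2) there are at most $m^2$ choices of $\rho$. For each of them at most $m$ cells are occupied, and $m\hat\Delta_q$ is an integer in $[-m,m]$. There are consequently at most $Cm^4$ sets (2), each a union of at most $m$ intervals. The translates of one such set cut out at most $Cmb$ subsets of $2b$ given points. So $\mathcal A_k$ cuts out at most $(nJ)^C$ subsets of $2b$ points.

The family $\mathcal A_k$ is independent of the blocks numbered $2k$, and $\hat\theta^{k-1}$ is independent of the blocks numbered $2k-1$. We apply Theorem A.1 and Lemma A.2 conditionally and take a union bound. If $C_0$ is large, then with probability at least $1-1/n$ both of the following hold.

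- For all $j$, $k$ and $A\in\mathcal A_k$,
$$\left|\sqrt{P_j^k(A+\theta_j)}-\sqrt{\mu(A)}\right|\le\sqrt\eta/4 . \tag{17}$$
- For all $k\ge1$, the sample $Z^k$ satisfies (5), where $\bar\mu$ is the average over $j$ of the translates of $\mu$ by $\theta_j-\hat\theta_j^{k-1}$.

We work on this event. By (17), the criterion (3) is at most $\sqrt\eta/2$ at $\theta_j$, and hence also at $\hat\theta_j^k$. Applying (17) again, to $A$ and to $A+\hat\theta_j^k-\theta_j$, shows that $\hat\theta_j^k-\theta_j$ is undetected by $\mathcal A_k$. The same is then true of

$$e_k=\max_j|\hat\theta_j^k-\theta_j| .$$

Taking $k=K$ proves part 1. We now assume **A1** and take the mode as origin.

**STEP 2: The initial error.** Suppose that $e_0>0$. The interval $G=\{f>4/e_0\}$ contains the mode and has length at most $e_0/4$. On $G+e_0$ we have $f(x)\le1/x\le4/(3e_0)$. Thus $\mu(G+e_0)\le\mu(G)/3$, and (4) gives $\mu(G)\le6\eta$.

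The function $\min(f,4/e_0)$ has total variation at most $8/e_0$ and is within $6\eta$ of $f$ in $L^1$. Therefore, for $u\ge0$,

$$h_f(u)\le\int|f(x)-f(x+u)|\,dx\le12\eta+8u/e_0 . \tag{18}$$

**STEP 3: Iteration.** Let $1\le k\le K$. If $e_k>0$ and $e_k\ge e_{k-1}/2$, Proposition 4.2 applies with $s=e_k$. It gives

$$h_f(e_k)\le C\ell^2\left(\eta+\eta^{5/6}J^{-1/3}\right)\le C\ell^4\psi_{n,J}. \tag{19}$$

This bound is also true if $e_k=0$. So at each stage either (19) holds or $e_k<e_{k-1}/2$.

If (19) holds at some stage, let $k$ be the last one. Then $e_K\le e_k$, and we conclude by the monotonicity of $h_f$. Otherwise $e_0>0$ and $e_K\le2^{-K}e_0\le e_0/n$, so (18) gives $h_f(e_K)\le20\eta$. This proves Theorem 4.1. ∎

**Proof of Theorem 2.2.** The lower bound follows from Lemma 2.1 and Theorem 3.1. For $J\le n$, the upper bound follows from Theorem 4.1, since $h_f\le2$ and $\ell\le2\log n$. For $J>n$, estimate each $\theta_j$ from only $n$ of the samples, including samples $1$ and $j$, and use $\psi_{n,n}\le2/n$. ∎

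### A.7 Auxiliary theorems

The first statement is a direct consequence of the two relative deviation inequalities of Vapnik and Chervonenkis; see [3, Theorem 5.1].

**Theorem A.1.** *Let $P_b$ be the empirical law of $b$ i.i.d. variables with law $P$. Let $\mathcal A$ be a suitably measurable family which cuts out at most $S$ subsets of any $2b$ points. For $x>0$,*

$$\mathbb P\left(\sup_{A\in\mathcal A}\left|\sqrt{P_b(A)}-\sqrt{P(A)}\right|>x\right)\le8S\,e^{-bx^2/4}.$$

The second is standard. We include a proof because the variables need not have the same law.

**Lemma A.2.** *Let $\hat P$ be the empirical law of $m$ independent real variables whose average law $\bar\mu$ has no atoms. For $x>0$, with probability at least $1-2m^2e^{-mx^2}$, all intervals $B$ satisfy*

$$\left|\sqrt{\hat P(B)}-\sqrt{\bar\mu(B)}\right|\le x+\sqrt{2/m}.$$

*Proof.* Fix $B$ and put $p=\bar\mu(B)$. By Chernoff's bound, the probability that $\hat P(B)$ deviates from $p$ as far as a given value $a$ is at most $\exp\{-m(a\log(a/p)-a+p)\}$. Moreover $a\log(a/p)-a+p\ge(\sqrt a-\sqrt p)^2$. So the square roots differ by more than $x$ with probability at most $2e^{-mx^2}$.

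Cut the line into $m$ intervals of $\bar\mu$-mass $1/m$, and apply this bound to the at most $m^2$ unions of consecutive ones. Every interval lies between two such unions, the smaller possibly empty, whose masses differ by at most $2/m$. ∎

## References

[1] M. Agulló-Antolín, J. A. Cuesta-Albertos, H. Lescornel and J.-M. Loubes. A parametric registration model for warped distributions with Wasserstein's distance. *J. Multivariate Anal.*, 135:117–130, 2015.

[2] R. Beran. Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.*, 2:63–74, 1974.

[3] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

[4] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

[5] E. del Barrio, P. Gordaliza, H. Lescornel and J.-M. Loubes. Central limit theorem and bootstrap procedure for Wasserstein's variations with an application to structural relationships between distributions. *J. Multivariate Anal.*, 169:341–362, 2019.

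[6] S. Gupta, J. C. H. Lee and E. Price. Finite-sample symmetric mean estimation with Fisher information rate. *Conference on Learning Theory*, 2023.

[7] Y.-C. Kao, M. Xu and C.-H. Zhang. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Conference on Learning Theory*, 2024.

[8] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1:38–53, 1973.

[9] H. Lescornel and J.-M. Loubes. Estimation of deformations between distributions by minimal Wasserstein distance. Preprint, 2012.

[10] A. Pensia, V. Jog and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inform. Theory*, 70, 2024.

[11] C. Stein. Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.*, 1:187–195, 1956.

[12] C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, 3:267–284, 1975.

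[13] C. van Eeden. Efficiency-robust estimation of location. *Ann. Math. Statist.*, 41:172–181, 1970.

[14] Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
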